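\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Finite- and Infinite-horizon LQG Control for Networked Control Systems with non-distributed plants and unbounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control laws are derived for a discrete-time linear plant with Gaussian process and measurement noise that is connected to its controller by two independent networks. The sensor knows the applied input, acknowledgments share the sensor network, and the actuator only selects a value from its newest packet. The packet ages are stationary Markov chains and need not be bounded. The finite-horizon problem is solved and, under standard detectability and stabilizability assumptions, so is the average-cost problem. For i.i.d.\ packet delays, the stationary law needs only one gain, given by one Riccati equation coupled to linear equations. In that case the average cost is finite for some packet length if and only if the plant is stabilizable and both loss probabilities are below its inverse squared spectral radius. For fully actuated plants and i.i.d.\ losses without delay, the shortest sufficient packet length is found in closed form.
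\end{abstract}

\section{Introduction}
A networked controller can guard against delays and drop-outs by sending a sequence of input values in each packet. Choosing these sequences optimally is difficult if acknowledgments are delayed or lost as well, since the controller then does not know which values have been applied.

Palmisano, Steinberger and Horn \cite{PSH20}, see also \cite{PSH21}, solve this problem for non-distributed plants, where the actuator can pass data to the sensor. They assume a finite horizon, a noise-free measurement of the state, no disturbances and bounded Markovian packet ages. Their optimal law is linear, with one gain for each pair of ages. The present paper extends this result as follows:
\begin{itemize}
\item Unbounded delays and drop-out sequences, process noise and noisy output measurements are admitted. The law remains optimal if the data sent by the sensor may be chosen freely (Theorem~\ref{th:1}).
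\item Under standard detectability and stabilizability assumptions, the gains converge to those of an optimal stationary law whenever any law has a finite average cost (Theorem~\ref{th:2}).
\item For i.i.d.\ packet delays with arbitrary distributions, the infinite family of Riccati equations is replaced by one Riccati equation and by linear equations. Their order is $n+m\ell$ for $n$ states, $m$ inputs and $\ell$ input vectors per packet. The gain does not depend on the ages (Theorem~\ref{th:3}).
\item An explicit necessary and sufficient condition for a finite average cost is given for a class of networks that includes bounded ages and i.i.d.\ delays. For fully actuated plants and i.i.d.\ losses without delay, the exact condition is given for every packet length (Theorem~\ref{th:4}).
\end{itemize}

The closest result with noise and unbounded delays is \cite{FHDH12}. It treats i.i.d.\ delays and a finite horizon, requires instantaneous and reliable acknowledgments, and uses $\ell+1$ coupled Riccati equations whose order is quadratic in $\ell$. For that setting, \cite{FDH13} gives separate sufficient conditions for bounded and for unbounded cost, and bounds on the packet length. Hold-input control with acknowledgments is treated in \cite{BW22}. Without acknowledgments, \cite{DFH15} optimizes over linear controllers with constant gains. The predictive controller in \cite{PSH23} handles delayed acknowledgments and constraints for bounded ages and a noise-free plant.

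Some ideas used below are known. Filtering at the sensor is taken from \cite{GHM07}. Delay-dependent Riccati equations based on successive conditional expectations of the state appear in \cite{ZLXF15,NYZZ17} for multiplicative noise and a constant delay; here the delay is random and each delay value is itself revealed gradually. Thresholds of the form \eqref{eq:thr} are known for a lossy or delaying sensor link \cite{GHM07,S08} and for a lossy actuator link \cite{GM10}. For $\ell=1$, condition \eqref{eq:len} becomes the known condition for UDP-like protocols, see \cite{IYB06,SSFPS07}.

\section{Problem formulation}
Throughout, $\|x\|_M^2=x^TMx$, the spectral radius is $\rho(\cdot)$ and the pseudo-inverse is $(\cdot)^\dagger$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. The upper left $n\times n$ block of a matrix $M$ is $(M)_{zz}$. The letter $c$ denotes constants that may change between occurrences.

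\subsection{Control loop}
The plant is
\begin{align}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0,
\end{align}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian. The covariances $W$ of $w_k$ and $V$ of $v_k$ may be singular.

For $k\in\mathbb Z$, let $r_k\in\mathbb N_0$ be the age of the newest packet at the controller and $d_k\in\mathbb N_0$ the age of the newest packet at the actuator. Outdated packets are discarded, so the time stamps $k-r_k$ and $k-d_k$ never decrease. The controller sends $\tilde u_k=(\tilde u_k^{(0)},\dots,\tilde u_k^{(\ell-1)})\in\mathbb R^{m\ell}$ with a fixed length $\ell\ge1$, and the actuator applies
\begin{align}
u_k=\tilde u_{k-d_k}^{(d_k)},\qquad\text{where }\tilde u_s^{(p)}=0\text{ if }s<0\text{ or }p\notin\{0,\dots,\ell-1\}.\label{eq:u}
\end{align}

The sensor obtains $u_{k-1}$ and $d_{k-1}$ from the actuator. It computes the Kalman estimate $z_k$ of $x_k$ from $y_0,\dots,y_k$ and the applied inputs, and transmits $(z_k,d_{k-1})$. By linearity, the innovations $e_k$ of this filter and the errors $x_k-z_k$ are the same as for $u\equiv0$. Hence the $e_k$ are independent, $x_k-z_k$ is independent of $e_0,\dots,e_k$, and
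\begin{align}
z_{k+1}=Az_k+Bu_k+\omega_{k+1},\label{eq:z}
\end{align}
where $\omega_k$ is a linear function of $e_k$. For $k<0$, set $z_k=\omega_k=0$. The covariances of $\omega_k$ and $x_k-z_k$ are denoted by $\Omega_k$ and $\Sigma_k$.

\subsection{Information set}
At time step $k$ the controller knows its previous outputs, $z_{k-r_k}$ and the \emph{mode}
\begin{align}
\theta_k=(r_k,\tilde d_k),\qquad \tilde d_k=d_{k-1-r_k}.
\end{align}
The optimal laws below use only these data. They are compared with all \emph{admissible} laws, meaning that $\tilde u_k$ is any measurable function of the larger information set
\begin{align}
\mathcal F_k=\big\{(r_s)_{s\le k},\ (e_s)_{s\le k-r_k},\ (d_s)_{s<k-r_k}\big\}.
\end{align}
This set increases with $k$ and does not depend on the control law. By induction, it determines everything the sensor has seen up to time step $k-r_k$. Every other choice of the sensor's packet contents therefore also leads to an admissible law.

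\subsection{Transition probabilities}\label{sec:prob}
The sequences $(r_k)$ and $(d_k)$ are stationary Markov chains, independent of each other and of $x_0,w,v$. Only states and modes of positive probability are considered. Let $\Phi_{(j)}(a,b)=\Prob(d_{k+j}=b\mid d_k=a)$. Given $\mathcal F_k$, the sequences $(r_s)_{s\ge k}$ and $(d_s)_{s\ge k-1-r_k}$ are independent chains started at $\theta_k$. The vectors $\omega_s$, $s>k-r_k$, are independent of them and keep their unconditional distribution.

\paragraph{I.i.d.\ delays.} In this special case, the packets sent at time step $k$ by the sensor and by the controller have delays $\sigma_k,\tau_k\in\mathbb N_0\cup\{\infty\}$. These form two independent i.i.d.\ sequences. The value $\infty$ stands for a loss and has probability less than one. Then
\[
r_k=\min\{p\ge0:\sigma_{k-p}\le p\},\qquad d_k=\min\{p\ge0:\tau_{k-p}\le p\}.
\]
For all integers $a,p$, let
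\begin{align}
\beta_a=\Prob(\sigma_0\le a),\qquad \mu_p=\Prob(\tau_0>p).
\end{align}
Given the past ages, the delays of the packets sent after the newest received one are independent, each conditioned only on not having arrived yet. So the ages are Markov chains, as is also used in \cite{FHDH12}. For $0\le a\le r_k$,
\begin{align}
\Prob\big(r_{k+1}\le a\mid (r_s)_{s\le k}\big)=1-\prod_{p=0}^{a}\frac{1-\beta_p}{1-\beta_{p-1}}=\beta_a.\label{eq:beta}
\end{align}
For $a<0$, both this probability and $\beta_a$ are zero.

\paragraph{Outage rates.} For general chains, let
\[
\psi_j=\sup_a\Prob(r_j\ge j\mid r_0=a),\qquad \phi_j=\sup_b\Prob(d_j\ge j\mid d_0=b).
\]
The event $d_{i+j}\ge i+j$ implies $d_i\ge i$ and $d_{i+j}\ge j$. Hence $\phi_{i+j}\le\phi_i\phi_j$, and likewise for $\psi$. By Fekete's lemma, the limits
\begin{align}
\lambda_r=\lim_j\psi_j^{1/j},\qquad\lambda_d=\lim_j\phi_j^{1/j}
\end{align}
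exist, with $\psi_j\ge\lambda_r^j$ and $\phi_j\ge\lambda_d^j$. The networks are called \emph{regular} if $\psi_j\le c\,\Prob(r_0\ge j)$ and $\phi_j\le c\,\Prob(d_0\ge j)$ for all $j$. This property is needed only for the necessity in Theorem~\ref{th:4}(a).

Bounded ages are regular, since there are finitely many states, and they have $\lambda_r=\lambda_d=0$. For i.i.d.\ delays, $\phi_j=\Prob(d_0\ge j)=\mu_0\cdots\mu_{j-1}$, and likewise for $\psi_j$. These networks are therefore regular, and $\lambda_r,\lambda_d$ are their loss probabilities.

\section{Controller design}
\subsection{Optimization problem}
For $Q,\bar Q\succeq0$ and $R\succ0$, the costs to be minimized over all admissible laws are
\begin{align}
J_N=\Ex\Big\{\|x_{N+1}\|^2_{\bar Q}+\sum_{k=0}^N\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\Big\},\qquad J_\infty=\limsup_{N\to\infty}\frac{J_N}{N+1}.
\end{align}
Their infima are $J_N^*$ and $J_\infty^*$. For the infinite horizon, $\bar Q=0$ and the following assumption are used.
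\begin{itemize}
\item[(A)] $(A,Q)$ is detectable, $\Sigma_k\to\Sigma$, $\Omega_k\to\Omega$, and $(A,\Omega)$ is stabilizable.
\end{itemize}
The conditions on the filter hold if $(A,W)$ is stabilizable and either $C=I$, $V=0$, or $(A,C)$ is detectable and $V\succ0$. In the first case $\Sigma=0$ and $\Omega=W$. In the second case the filter converges, and its limiting gain $K_f$ satisfies $\rho(A-K_fCA)<1$ \cite{AM79}. The matrices $\Omega$ and $K_f$ have the same range, so $(A,\Omega)$ is stabilizable.

\subsubsection{Properties of the optimization problem}
Three elementary properties are used repeatedly.
\begin{itemize}
\item[(P1)] The estimate $z_k$ is a function of the networks and of $e_0,\dots,e_k$, so it is independent of $x_k-z_k$. Replacing $x$ by $z$ in $J_N$ therefore only subtracts the constant
\[
J_N^0=\tr(\bar Q\Sigma_{N+1})+\sum_{k=0}^N\tr(Q\Sigma_k).
\]
\item[(P2)] Let a law be linear in $z_{k-r_k}$ and the previous packets, with coefficients depending on $k$ and $\theta_k$. Then $(z_k,u_k)$ is the sum of the responses to the individual $\omega_t$. These are uncorrelated given the networks, so their expected costs add. In the response to $\omega_t$, the packet $\tilde u_k$ is zero while $k-r_k<t$.
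\item[(P3)] If $(A,Q)$ is detectable, all solutions of $z_{k+1}=Az_k+Bu_k$ satisfy
\[
\sum_{k\ge0}\|z_k\|^2\le c\Big(\|z_0\|^2+\sum_{k\ge0}\big(\|z_k\|_Q^2+\|u_k\|_R^2\big)\Big).
\]
To see this, write $Az_k=(A-OQ)z_k+OQz_k$ with $\rho(A-OQ)<1$.
\end{itemize}
The special case $C=I$, $W=V=0$, $x_0=g\omega$, with a fixed $\omega\in\mathbb R^n$ and a standard normal scalar $g$, is called the \emph{impulse problem}. There $z_k=x_k$, $\omega_0=x_0$, and all other $\omega_k$ vanish.

\subsection{Solving the optimization problem for Markovian ages}
The solution uses the extended state vector
\begin{align}
\hat x_k=\big(z_{k-r_k},\ \tilde u_{k-1},\dots,\tilde u_{k-r_k-\ell+1}\big),
\end{align}
whose dimension depends on $r_k$, and the matrices $K_j(\theta)$, $L_j(\theta)$ from \eqref{eq:H}--\eqref{eq:K} below. The index $j$ counts the remaining steps.

\begin{theorem}\label{th:1}
The law $\tilde u_k=-L_{N+1-k}(\theta_k)\hat x_k$ minimizes $J_N$. It also minimizes the expected cost from any time step $k_0\ge0$ on, given $\mathcal F_{k_0}$, whatever admissible law was used before. The gains do not depend on $C$, $W$, $V$ or the covariance of $x_0$. The optimal cost of the impulse problem with $j$ steps is a quadratic form $\|\omega\|^2_{\Pi_j}$, and
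\begin{align}
J_N^*=J_N^0+\sum_{t=0}^{N+1}\tr(\Omega_t\Pi_{N+1-t}).\label{eq:JN}
\end{align}
\end{theorem}

For $C=I$, $W=V=0$, ages bounded by $\overline r$ and $\overline d$, $\ell=\overline d+1$ and $k_0\ge\overline r$, this gives the result of \cite{PSH20}.\footnote{Given $\mathcal F_k$, the age $d_{k-i}$ with $i\le r_k$ has the distribution $\Phi_{(1+r_k-i)}(\tilde d_k,\cdot)$. Some formulas in \cite{PSH20} are printed with the index $1+i+r_k$.}

\begin{theorem}\label{th:2}
Let (A) hold and $\bar Q=0$. Then $J^*_\infty<\infty$ if and only if $(\Pi_j)$ is bounded. In that case:
\begin{itemize}
\item $\Pi_j$, $K_j(\theta)$ and $L_j(\theta)$ converge to limits $\Pi$, $K(\theta)$ and $L(\theta)$ for every mode $\theta$.
\item The law $\tilde u_k=-L(\theta_k)\hat x_k$ attains $J_\infty^*=\tr(Q\Sigma)+\tr(\Omega\Pi)$ and yields $\sup_k\Ex\|x_k\|^2<\infty$.
\end{itemize}
\end{theorem}

\subsubsection{Iteration law}
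By \eqref{eq:u}, the inputs $u_{k-r_k},\dots,u_{k-1}$ are zero or entries of $\hat x_k$, and $u_k$ is zero or an entry of $(\hat x_k,\tilde u_k)$. Iterating \eqref{eq:z} from time step $k-r_k$ therefore gives
\begin{align}
z_k=\mathcal Z_k\hat x_k+n_k,\qquad u_k=\mathcal U_k\begin{bmatrix}\hat x_k\\ \tilde u_k\end{bmatrix},\qquad \hat x_{k+1}=\mathcal A_k\begin{bmatrix}\hat x_k\\ \tilde u_k\end{bmatrix}+n_k'.\label{eq:ext}
\end{align}
The matrices $\mathcal Z_k,\mathcal U_k,\mathcal A_k$ and the mode $\theta_{k+1}$ are time-invariant functions of $r_k$, $r_{k+1}$ and $d_{k-1-r_k},\dots,d_k$. The terms $n_k,n'_k$ are linear in $\omega_{k-r_k+1},\dots,\omega_{k+1}$, with coefficients depending only on $r_k,r_{k+1}$.

Starting from $K_0(\theta)=\Ex\{\mathcal Z_k^T\bar Q\mathcal Z_k\mid\theta_k=\theta\}$, define
\begin{align}
H_j(\theta)&=\Ex\big\{\diag(\mathcal Z_k^TQ\mathcal Z_k,0)+\mathcal U_k^TR\,\mathcal U_k+\mathcal A_k^TK_{j-1}(\theta_{k+1})\mathcal A_k\ \big|\ \theta_k=\theta\big\},\label{eq:H}\\
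L_j&=(H_j^{uu})^\dagger H_j^{ux},\qquad K_j=H_j^{xx}-H_j^{xu}L_j,\label{eq:K}
\end{align}
where $H_j$ is partitioned according to $(\hat x_k,\tilde u_k)$. An age grows by at most one per step, so \eqref{eq:H} is a finite sum. Each $L_j(\theta)$ can thus be computed offline in finitely many operations.

\subsubsection{Finite horizon}
\begin{proof}[Proof of Theorem~\ref{th:1}]
By (P1), $x$ is replaced by $z$. Given $\mathcal F_k$ and both network sequences, $n_k$ and $n'_k$ have zero mean and covariances that do not depend on the law. Hence $\Ex\{\|z_{N+1}\|_{\bar Q}^2\mid\mathcal F_{N+1}\}$ has the form
\[
f_k=\|\hat x_k\|^2_{K_{N+1-k}(\theta_k)}+c_k(\theta_k)
\]
with $k=N+1$ and a function $c_k\ge0$ that does not depend on the law. If $f_{k+1}$ has this form, then \eqref{eq:ext} and Section~\ref{sec:prob} give
\[
\Ex\big\{\|z_k\|_Q^2+\|u_k\|_R^2+f_{k+1}\mid\mathcal F_k\big\}=\|(\hat x_k,\tilde u_k)\|^2_{H_{N+1-k}(\theta_k)}+c_k(\theta_k)\ \ge\ f_k
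\]
with another such function $c_k$. Since $H_{N+1-k}\succeq0$, equality holds for $\tilde u_k=-L_{N+1-k}(\theta_k)\hat x_k$. All terms are nonnegative, so the tower property applies without integrability assumptions. Backward induction proves optimality.

In the impulse problem, the realized cost of this law over $j$ steps is $\|x_0\|^2_{\mathcal P_j}$, where $\mathcal P_j\succeq0$ depends only on the networks. Its mean $\Pi_j=\Ex\mathcal P_j$ is finite, because sending zeros has finite cost. Now (P2) and stationarity give \eqref{eq:JN}.
\end{proof}

The same induction shows that $\|\hat x\|^2_{K_j(\theta)}$ is the optimal cost over $j$ steps from $\hat x_k=\hat x$, $\theta_k=\theta$ if no further noise enters \eqref{eq:z}.

\subsubsection{Infinite horizon}\label{sec:inf}
\begin{proof}[Proof of Theorem~\ref{th:2}]
Since $\bar Q=0$, the matrices $\Pi_j$, $K_j(\theta)$ and $H_j(\theta)$ are nondecreasing in $j$. Thus \eqref{eq:JN} implies
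\begin{align}
J_\infty^*\ge\tr(Q\Sigma)+\sup_j\tr(\Omega\Pi_j).\label{eq:low}
\end{align}

\emph{Step 1: if $J_\infty^*<\infty$, then $(\Pi_j)$ is bounded.} The set $\mathcal V=\{\omega:\sup_j\|\omega\|_{\Pi_j}<\infty\}$ is a subspace. It contains the range of $\Omega$ by \eqref{eq:low}. It contains the stable subspace of $A$, as is seen by sending zeros. In the impulse problem, the controller may also treat $Ax_0$ as an impulse at time step $1$, which gives $\Pi_{j+1}\preceq Q+A^T\Pi_jA$. So the preimage of $\mathcal V$ under $A$ lies in $\mathcal V$. This preimage has dimension at least $\dim\mathcal V$, hence it equals $\mathcal V$, and $A\mathcal V\subseteq\mathcal V$. Stabilizability of $(A,\Omega)$ now gives $\mathcal V=\mathbb R^n$.

From here on, let $(\Pi_j)$ be bounded, with limit $\Pi$.

\emph{Step 2: $K_j(\theta)$ converges.} Start without noise from $\hat x_k=\hat x$, $\theta_k=\theta$. Send zeros until a sensor packet with time stamp at least $k+\ell$ arrives, and treat $z_{k+\ell}$ as an impulse at time step $k+\ell$. The packets in $\hat x$ have expired by that time step. Up to it, states and inputs are bounded by $c\|\hat x\|$, with $c$ depending on $\theta$. The later cost is at most $\|z_{k+\ell}\|^2$ times the trace of a time-shifted copy of $\mathcal P_j$. Therefore
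\[
\|\hat x\|^2_{K_j(\theta)}\le c\|\hat x\|^2\Big(1+\frac{\tr\Pi}{\Prob(\theta_k=\theta)}\Big).
\]
So $K_j(\theta)$ converges, and so does the finite sum $H_j(\theta)$.

\emph{Step 3: $L_j(\theta)$ converges.} For $\theta=(a,b)$, the value $\|h\|^2_{H_j^{uu}(\theta)}$ is the optimal noise-free cost from $\hat x_k=0$ if the first packet is $h$. For $j\ge\ell$ it is at least
\[
\sum_{p=0}^{\ell-1}\Phi_{(1+a+p)}(b,p)\,\|h^{(p)}\|_R^2.
\]
If this sum is zero, no nonzero entry of $h$ is ever applied, and the optimal cost is zero too. The matrices $H_j^{uu}(\theta)$, $j\ge\ell$, and their limit thus have the same kernel. Hence their pseudo-inverses converge.

\emph{Step 4: optimality.} Fix the network sequences and $k$. As the horizon grows, the optimal $(z_k,u_k)$ of the impulse problem converges to its value under the stationary law, since only finitely many gains are involved. By Fatou's lemma, the total expected impulse cost of the stationary law is at most $\|\omega\|_\Pi^2$. By (P1) and (P2), this law gives
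\[
J_N\le J_N^0+\sum_{t=0}^N\tr(\Omega_t\Pi).
\]
So its average cost is finite and attains \eqref{eq:low}. By (P3), its impulse response satisfies $\sum_k\Ex\|z_k\|^2\le c\|\omega\|^2$. As $\Omega_t$ and $\Sigma_t$ are bounded, superposition gives $\sup_k\Ex\|x_k\|^2<\infty$.
\end{proof}

\subsection{Solving the optimization problem for i.i.d.\ delays}
The stationary law of Theorem~\ref{th:2} may involve infinitely many gains of unbounded dimension. For i.i.d.\ delays, a different extended state avoids this. The next theorem uses the prediction $\hat\xi_k\in\mathbb R^{n+m\ell}$ from \eqref{eq:xihat} and the iteration law \eqref{eq:it1}--\eqref{eq:it4}.

\begin{theorem}\label{th:3}
Let the packet delays be i.i.d.\ as in Section~\ref{sec:prob}.
\begin{itemize}
\item[(a)] The law $\tilde u_k=(E^T-\Gamma_{N+1-k})\hat\xi_k$ minimizes $J_N$, and $\Pi_j=(Y_j^0)_{zz}$. The gains do not depend on the mode.
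\item[(b)] Let (A) hold, $\bar Q=0$ and $J^*_\infty<\infty$. Then the iteration converges, and $\tilde u_k=(E^T-\Gamma)\hat\xi_k$ minimizes $J_\infty$ and yields $\sup_k\Ex\|x_k\|^2<\infty$. The limits satisfy the Riccati equation
\begin{align}
S=X-XE\Lambda\Gamma,\quad \Gamma=(G^0+\Lambda E^TXE\Lambda)^\dagger\Lambda E^TX,\quad X=M+F^TSF.\label{eq:are}
\end{align}
The weight $G^0$ is uniquely determined from $S$ by $\ell$ linear matrix equations of order $n+m\ell$.
\end{itemize}
\end{theorem}

Equation \eqref{eq:are} has the form of an ordinary LQR equation, in which $G^0$ penalizes revisions of the inputs that are already scheduled.

\subsubsection{Extended state vector}
For $0\le p<\ell$, let $b_k^{(p)}$ be the input that would be applied at time step $k+p$ if all packets $\tilde u_k,\tilde u_{k+1},\dots$ were lost. This schedule $b_k\in\mathbb R^{m\ell}$ depends on the delays of packets still in transit, so in general no node knows it at time step $k$. Note that $b_k^{(\ell-1)}=0$.

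The packet $\tilde u_k$ replaces $b_k^{(p)}$ exactly if $\tau_k\le p$. Let $\xi_k=(z_k,b_k)$, $E=\begin{bmatrix}0&I_{m\ell}\end{bmatrix}^T$ and $\Theta_k=\diag_p([\tau_k\le p]I_m)$. Then
\begin{align}
\xi_k^+=\xi_k+E\Theta_k(\tilde u_k-E^T\xi_k),\qquad \xi_{k+1}=F\xi_k^++(\omega_{k+1},0),\label{eq:xi}
\end{align}
where the matrix $F$ is defined by
\[
F(z,b^{(0)},\dots,b^{(\ell-1)})=(Az+Bb^{(0)},b^{(1)},\dots,b^{(\ell-1)},0).
\]
The stage cost is $\|z_k\|_Q^2+\|u_k\|_R^2=\|\xi_k^+\|_M^2$ with $M=\diag(Q,R,0,\dots,0)$.

Let $\mathcal G_t$ be generated by the whole sequence $(r_s)$, by $(e_s)_{s\le t}$, and by the indicators $[\tau_s\le p]$ with $s+p<t$. All conditional expectations below are thus taken for fixed $(r_s)$, and $k-r_k$ can be treated as a constant. Then $\mathcal F_k\subseteq\mathcal G_{k-r_k}$. Define $\hat\xi_k=\Ex\{\xi_k\mid\mathcal G_{k-r_k}\}$.

To compute $\hat\xi_k$, put $t_0=k-r_k$ and $s_0=t_0-1-\tilde d_k$. At time step $t_0-1$, packet $s_0$ has arrived and no newer packet has. The conditional probability that packet $s$ is still missing at time step $t\ge t_0$ is therefore $\gamma_{s,t}=\mu_{t-s}/\mu_{t_0-1-s}$ for $s>s_0$, while $\gamma_{s_0,t}=0$. Conditional independence of the delays gives
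\begin{align}
\bar u_t&=\sum_{s=s_0}^{k-1}(1-\gamma_{s,t})\Big(\prod_{s<s'<k}\gamma_{s',t}\Big)\tilde u_s^{(t-s)},\nonumber\\
\hat\xi_k&=\Big(A^{r_k}z_{t_0}+\sum_{t=t_0}^{k-1}A^{k-1-t}B\bar u_t,\ \ \bar u_k,\dots,\bar u_{k+\ell-1}\Big).\label{eq:xihat}
\end{align}
This is linear in $\hat x_k$ with coefficients depending only on $\theta_k$, so the controller can evaluate it.

\subsubsection{Iteration law}
In this and the next subsection, $i$ ranges over the indices $0\le i<\ell$ with $0<\mu_i<\mu_{i-1}$. Let
\[
\Lambda=\diag_p\big((1-\mu_p)I_m\big),\quad Z=I-E\Lambda E^T,\quad D_i=\sqrt{\tfrac1{\mu_i}-\tfrac1{\mu_{i-1}}}\ \diag_p\big([p\ge i]\mu_pI_m\big).
\]
The superscript $a\ge1-\ell$ below is an integer index. Starting from $S_0=T_0^a=\diag(\bar Q,0)$, define
\begin{align}
&Y_j^a=\beta_aS_j+(1-\beta_a)T_j^a,\qquad X_j^a=M+F^TY_j^aF,\qquad X_j=M+F^TS_jF,\label{eq:it1}\\
&G_j^a=\sum_iD_iE^TX_j^{\min(a,-i)}ED_i,\label{eq:it2}\\
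&T_{j+1}^a=ZX_j^{a+1}Z+EG_j^{a+1}E^T,\label{eq:it3}\\
&\Gamma_{j+1}=(G_j^0+\Lambda E^TX_jE\Lambda)^\dagger\Lambda E^TX_j,\qquad S_{j+1}=X_j-X_jE\Lambda\Gamma_{j+1}.\label{eq:it4}
\end{align}
Note that $G_j^a=G_j^0$ for $a\ge0$. Equation \eqref{eq:it4} means that
\begin{align}
\|\xi\|^2_{S_{j+1}}=\min_h\big(\|\xi+E\Lambda h\|^2_{X_j}+\|h\|^2_{G^0_j}\big),\label{eq:min}
\end{align}
with minimizer $h=-\Gamma_{j+1}\xi$. By induction,
\begin{align}
0\preceq S_j\preceq T_j^{a+1}\preceq T_j^a,\qquad S_j\preceq Y_j^{a+1}\preceq Y_j^a\preceq T_j^a.\label{eq:order}
\end{align}
Indeed, the first chain implies the second because $\beta_a$ is nondecreasing. The second implies the first for $j+1$, by \eqref{eq:it3} and by choosing $h=-E^T\xi$ in \eqref{eq:min}.

\subsubsection{Expected value of one step}
\begin{proof}[Proof of Theorem~\ref{th:3}(a)]
The entry $\tilde u_k^{(p)}$ is applied on the event $d_{k+p}=p$. This event depends only on $\tau_k,\dots,\tau_{k+p}$ and is independent of $\mathcal F_k$. If it has positive probability and $k+p\le N$, finite cost forces the entry to be square-integrable. All other entries can be set to zero without changing $J_N$. It therefore suffices to consider square-integrable packets.

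\emph{Expansion of $\Theta_k$.} As long as $\mu_p>0$, the variables $[\tau_k>p]/\mu_p$, $p\ge-1$, form a martingale with initial value $1$ and second moments $1/\mu_p$. Hence
\[
\epsilon_{k,i}=\Big(\frac{[\tau_k>i-1]}{\mu_{i-1}}-\frac{[\tau_k>i]}{\mu_i}\Big)\Big(\frac1{\mu_i}-\frac1{\mu_{i-1}}\Big)^{-1/2}
\]
are orthonormal with zero mean, and
\begin{align}
\Theta_k=\Lambda+\sum_i\epsilon_{k,i}D_i,\qquad \Ex\{\epsilon_{k,i}\mid\mathcal G_t\}=[t>k+i]\,\epsilon_{k,i}.\label{eq:eps}
\end{align}
The first identity follows by telescoping for blocks with $\mu_p>0$ and is trivial for the others.

\emph{Expansion of $\xi_k^+$.} Write $\Delta_tf=\Ex\{f\mid\mathcal G_t\}-\Ex\{f\mid\mathcal G_{t-1}\}$, and say that $f$ is \emph{revealed at} $t$ if $f=\Delta_tf$. Then $\xi_k=\hat\xi_k+\sum_t\Delta_t\xi_k$, where $k-r_k<t\le k+\ell-1$. With $h_k=\tilde u_k-E^T\hat\xi_k$, equations \eqref{eq:xi} and \eqref{eq:eps} give
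\begin{align}
\xi_k^+=(\hat\xi_k+E\Lambda h_k)+\sum_i\epsilon_{k,i}ED_ih_k+\sum_tZ\Delta_t\xi_k-\sum_{t,i}\epsilon_{k,i}ED_iE^T\Delta_t\xi_k.\label{eq:dec}
\end{align}
The vectors $\hat\xi_k$, $h_k$ and $\Delta_t\xi_k$ are functions of $(r_s)$, $(e_s)_{s\le k}$ and $(\tau_s)_{s<k}$. They are therefore independent of $\tau_k$ and $\omega_{k+1}$. This has two consequences.
\begin{itemize}
\item For fixed $(r_s)$, the individual terms in \eqref{eq:dec} and $\omega_{k+1}$ are pairwise orthogonal, i.e.\ $\Ex\{f_1f_2^T\mid(r_s)\}=0$. This uses the orthonormality of the $\epsilon_{k,i}$ and the orthogonality of martingale increments.
\item The conditional expectation of each product in \eqref{eq:dec} with respect to any $\mathcal G_{t'}$ factorizes. By \eqref{eq:eps}, the terms of the three sums are revealed at $k+i+1$, at $t$ and at $\max(t,k+i+1)$, respectively. The first term is $\mathcal G_{k-r_k}$-measurable, and $\omega_{k+1}$ is revealed at $k+1$.
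\end{itemize}

\emph{Cost-to-go.} Define
\begin{align}
V_k=\Ex\Big\{\|\hat\xi_k\|^2_{S_{N+1-k}}+\sum_{t>k-r_k}\|\Delta_t\xi_k\|^2_{T_{N+1-k}^{k-t}}\Big\},\label{eq:V}
\end{align}
which is finite by \eqref{eq:order}, and let $j=N-k$. An increment $\Delta_t\xi_{k+1}$ with $t>k-r_k$ is part of $\hat\xi_{k+1}$ exactly if $r_{k+1}\le a$, where $a=k+1-t\le r_k$. By orthogonality, it enters $V_{k+1}$ with weight $S_j$ in that case and with weight $T_j^a$ otherwise. The increment depends on $(r_s)$ only through $(r_s)_{s\le k}$. Averaging over $r_{k+1}$ with \eqref{eq:beta} thus yields
\[
V_{k+1}=\Ex\Big\{\|\Ex\{\xi_{k+1}\mid\mathcal G_{k-r_k}\}\|^2_{S_j}+\sum_{t>k-r_k}\|\Delta_t\xi_{k+1}\|^2_{Y_j^{k+1-t}}\Big\}.
\]
Now insert \eqref{eq:xi} and \eqref{eq:dec} and add the stage cost. The terms of the three sums receive the weights $X_j^{-i}$, $X_j^{k+1-t}$ and $X_j^{\min(k+1-t,-i)}$. By \eqref{eq:it2} and \eqref{eq:it3},
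\begin{align}
\Ex\|\xi_k^+\|_M^2+V_{k+1}={}&\Ex\Big\{\|\hat\xi_k+E\Lambda h_k\|^2_{X_j}+\|h_k\|^2_{G_j^0}+\sum_{t>k-r_k}\|\Delta_t\xi_k\|^2_{T_{j+1}^{k-t}}\Big\}\nonumber\\
&+\tr\big(\Omega_{k+1}(Y_j^0)_{zz}\big).\label{eq:step}
\end{align}
By \eqref{eq:min}, the expected value on the right is at least $V_k$, with equality for $h_k=-\Gamma_{j+1}\hat\xi_k$. This choice gives square-integrable packets by induction.

Finally, $V_{N+1}=\Ex\|z_{N+1}\|^2_{\bar Q}$. Since $\xi_0=(\omega_0,0)$ and $\Prob(r_0=0)=\beta_0$, also $V_0=\tr(\Omega_0(Y_{N+1}^0)_{zz})$. Summing \eqref{eq:step} over $k$ and using (P1) proves optimality. Applied to the impulse problem, the same sum gives $\Pi_j=(Y_j^0)_{zz}$.
\end{proof}

The derivation of \eqref{eq:step} uses only \eqref{eq:it1}--\eqref{eq:it3}. It holds for any $M\succeq0$ and any uniformly bounded weights $S_j,T_j^a\succeq0$ in $V_{k+1}$.

\subsubsection{Infinite horizon}
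\begin{proof}[Proof of Theorem~\ref{th:3}(b)]
The iteration starts from zero and, by \eqref{eq:min}, preserves the order $\preceq$. So $S_j,T_j^a,Y_j^a$ are nondecreasing in $j$, and it suffices to bound them.

For $0\le p\le\ell$, let $\mathcal B_p$ be the subspace of vectors $(z,b)$ with $b^{(p')}=0$ for all $p'\ge p$. It is invariant under $Z$, $F$ and $ED_iE^T$, and $F\mathcal B_p\subseteq\mathcal B_{p-1}$ for $p\ge1$.

On $\mathcal B_0$, the form $Y_j^0$ equals $\Pi_j$, which is bounded by Theorem~\ref{th:2}. By \eqref{eq:order}, this also bounds $Y_j^a$ for $a\ge0$. For $a<0$, the forms $Y_{j+1}^a=T_{j+1}^a$ and $M+F^TY_j^{a+1}F$ agree on $\mathcal B_0$. Hence all $Y_j^a$ are uniformly bounded on $\mathcal B_0$. If they are uniformly bounded on $\mathcal B_{p-1}$, then $X_j^a$, $T_{j+1}^a$ and, by \eqref{eq:order}, $S_{j+1}$ and $Y_{j+1}^a$ are uniformly bounded on $\mathcal B_p$. Since $\mathcal B_\ell$ is the whole space, all these matrices converge.

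Next, sum \eqref{eq:step} for a noise-free loop at rest whose first packet is a fixed $h$. This shows that $h^T(G_j^0+\Lambda E^TX_jE\Lambda)h$ is the optimal cost of that loop over $j+1$ steps. For $j\ge\ell$, this cost is at least $\sum_p\Prob(d_0=p)\|h^{(p)}\|_R^2$ and vanishes if that sum does. As in Step~3 of Section~\ref{sec:inf}, the kernel is constant. So $\Gamma_j$ converges and \eqref{eq:are} holds. Step~4 then applies unchanged and proves optimality and boundedness.

It remains to identify $G^0$. For $a\ge0$,
\[
Y_{j+1}^a=\beta_aS_{j+1}+(1-\beta_a)\big(ZMZ+EG_j^0E^T+(FZ)^TY_j^{a+1}FZ\big).
\]
Substitute this into itself down to the zero initial values, and use $\prod_{p=0}^a(1-\beta_p)=\Prob(r_0>a)$. Monotone convergence gives the first of the equations
\begin{align}
Y^0&=\sum_{a\ge0}\big((FZ)^a\big)^T\Big(\Prob(r_0=a)\,S+\Prob(r_0>a)\big(ZMZ+EG^0E^T\big)\Big)(FZ)^a,\label{eq:Y0}\\
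Y^a&=ZX^{a+1}Z+EG^{a+1}E^T,\qquad 1-\ell\le a<0,\label{eq:Ya}
\end{align}
where $(FZ)^a$ is a matrix power. The others are the limits of \eqref{eq:it3}. With $X^a=M+F^TY^aF$ and \eqref{eq:it2}, these are $\ell$ linear equations for the symmetric matrices $Y^0,\dots,Y^{1-\ell}$.

For given $S$, consider the difference of two solutions as quadratic forms. It vanishes on $\mathcal B_0$, first for $a=0$ by \eqref{eq:Y0} and then for $a=-1,-2,\dots$ by \eqref{eq:Ya}. If it vanishes on $\mathcal B_{p-1}$, the differences of the $X^a$, and hence of the $Y^a$, vanish on $\mathcal B_p$. So the solution, and with it $G^0$, is unique.
\end{proof}

\subsection{Finite average cost and packet length}
\begin{theorem}\label{th:4}
Let (A) hold and $\alpha=\rho(A)^2$.
\begin{itemize}
\item[(a)] If $(A,B)$ is stabilizable and
\begin{align}
\alpha\max(\lambda_r,\lambda_d)<1,\label{eq:thr}
\end{align}
then $J^*_\infty<\infty$ for all sufficiently large $\ell$. For regular networks, both conditions are necessary for $J_\infty^*<\infty$ with any $\ell$.
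\item[(b)] Let $\operatorname{rank}B=n$ and $\alpha\ge1$. Let the delays be i.i.d.\ with values in $\{0,\infty\}$ and loss probabilities $\lambda_r,\lambda_d\in(0,1)$. Then $J^*_\infty<\infty$ for the packet length $\ell$ if and only if \eqref{eq:thr} holds and
\begin{align}
(\alpha-1)(1-\lambda_r)(1-\lambda_d)(\alpha\lambda_r\lambda_d)^\ell<(1-\lambda_r\lambda_d)(1-\alpha\lambda_r)(1-\alpha\lambda_d).\label{eq:len}
\end{align}
\end{itemize}
\end{theorem}

For example, if $\rho(A)=2$ and $\lambda_r=\lambda_d=0.2$, then \eqref{eq:len} reads $0.16^\ell<0.02$. Three values per packet suffice, while no admissible law works with two.

By Theorem~\ref{th:2}, only the impulse problem has to be studied. If every $\omega$ admits a law with finite total expected cost, then $J_\infty^*<\infty$. Conversely, if $J^*_\infty<\infty$, then Step~4 and (P3) show that the impulse response of the stationary law satisfies
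\begin{align}
\sum_{k\ge0}\Ex\{\|z_k\|^2+\|u_k\|^2\}<\infty\qquad\text{for every }\omega.\label{eq:l2}
\end{align}

\subsubsection{Sufficiently long packets}
\begin{proof}[Proof of Theorem~\ref{th:4}(a)]
\emph{Necessity.} An uncontrollable eigenvalue of modulus at least one would contradict \eqref{eq:l2}. If $r_{k-1}\ge k$ or $d_{k-1}\ge k$, then $u_0=\dots=u_{k-1}=0$ and $z_k=A^kx_0$. So \eqref{eq:l2} implies that $\sum_k\|A^k\|^2\Prob(r_0\ge k)$ and $\sum_k\|A^k\|^2\Prob(d_0\ge k)$ are finite. For regular networks, their terms are at least $(\alpha\lambda_r)^k/c$ and $(\alpha\lambda_d)^k/c$. This gives \eqref{eq:thr}.

\emph{Sufficiency.} The stable part of the plant has finite cost under any input with finite expected energy. It can be split off, so let $(A,B)$ be controllable. By \eqref{eq:thr}, $c_r=\sum_{j\ge0}\|A^j\|^2\psi_j$ is finite and $\|A^\nu\|^2\phi_\nu\to0$ as $\nu\to\infty$.

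Fix $\nu\ge1$ and $\ell\ge\nu+n$. The controller works in rounds $i=0,1,\dots$, given by
\[
t_0=0,\qquad k_i=\min\{k:k-r_k\ge t_i\},\qquad t_{i+1}=k_i+\nu+n.
\]
At time step $k_i$, the set $\mathcal F_{k_i}$ determines $z_{t_i}$. The controller computes the $n$ inputs of least norm for the time steps $k_i+\nu,\dots,t_{i+1}-1$ that steer $A^{k_i+\nu-t_i}z_{t_i}$ to zero. It writes these values into the matching entries of all packets $k_i,\dots,t_{i+1}-1$. All other entries are zero, so no packet acts beyond its round.

If $d_{k_i+\nu}<\nu$, all $n$ values are applied and $z_{t_{i+1}}=0$. Otherwise each value is either applied or replaced by zero. Hence
\[
\|z_{t_{i+1}}\|^2\le c_1[d_{k_i+\nu}\ge\nu]\,\|A^\nu\|^2\|A^{k_i-t_i}\|^2\|z_{t_i}\|^2
\]
with $c_1$ independent of $\nu$. The cost of round $i$ is at most $c_2\|z_{t_i}\|^2\sum_{j=0}^{k_i-t_i}\|A^j\|^2$, where $c_2$ may depend on $\nu$.

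The times $t_i,k_i$ depend only on $(r_s)$. Given this sequence, the Markov property of $(d_s)$ bounds the expected product of the first $i$ brackets by $\phi_\nu^i$. Moreover, $k_i-t_i\ge j$ is equivalent to $r_{t_i-1+j}\ge j$. Given the history of $(r_s)$ up to the stopping time $t_i-1$, this event has probability at most $\psi_j$. The corresponding conditional means of $\sum_{j\le k_i-t_i}\|A^j\|^2$ and of $\|A^{k_i-t_i}\|^2$ are therefore at most $c_r$. So the expected cost of round $i$ is at most
\[
c_2c_r\big(c_1c_r\|A^\nu\|^2\phi_\nu\big)^i\|\omega\|^2,
\]
which is summable in $i$ for large $\nu$.
\end{proof}

\subsubsection{Shortest packet length}
\begin{proof}[Proof of Theorem~\ref{th:4}(b)]
By part (a), \eqref{eq:thr} may be assumed. Write $p=\lambda_d$ and $q=\lambda_r$.

\emph{An auxiliary integrator.} Consider the scalar plant $z_{k+1}=z_k+u_k$, $z_0=g$, with the same networks and with $M=0$. Here $\Lambda=(1-p)I$, the only matrix $D_i$ is $D_0=\sqrt{p(1-p)}\,I$, and $\Delta_t\xi_k=0$ for $t>k$. For $0\le i\le\ell$, let $\pi_i(\xi)=z+b^{(0)}+\dots+b^{(i-1)}$. Put $\bar\eta=(1-q)/(1-\alpha q)$ and
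\[
\eta_i=\alpha q(1-p)\bar\eta(\alpha pq)^i\quad(0\le i\le\ell-2),\qquad \eta_{\ell-1}=\frac{1-q+\alpha q(1-p)\bar\eta(\alpha pq)^{\ell-1}}{1-\alpha pq}.
\]
These numbers are positive and sum to $\bar\eta$. Define the quadratic forms
\[
\bar S=\pi_\ell^2,\qquad \bar T=\alpha(1-p)\bar\eta\,\pi_0^2+\alpha p\sum_{i=0}^{\ell-1}\eta_i\pi_{i+1}^2,
\]
and let $V_k$ be \eqref{eq:V} with the weights $\alpha^k\bar S$ and $\alpha^k\bar T$. Then $V_0=\bar\eta$.

On the range of $F$ one has $\pi_\ell=\pi_{\ell-1}$, and comparing coefficients gives $(1-q)\bar S+q\bar T=\sum_i\eta_i\pi_i^2$ there. For the weights of $V_{k+1}$, equation \eqref{eq:it1} therefore yields
\[
X=\alpha^{k+1}\pi_\ell^2,\qquad X^a=\alpha^{k+1}\sum_i\eta_i\pi_{i+1}^2\quad(a\ge0).
\]
Because $(\pi_0+p(\pi_i-\pi_0))^2+p(1-p)(\pi_i-\pi_0)^2=(1-p)\pi_0^2+p\pi_i^2$, equation \eqref{eq:it3} returns $\alpha^k\bar T$. With $\hat\pi_k=\pi_\ell(\hat\xi_k)$, identity \eqref{eq:step} becomes
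\begin{align}
V_{k+1}-V_k&=\alpha^k\Ex\Big\{\alpha\big(\hat\pi_k+(1-p)\pi_\ell(Eh_k)\big)^2+\alpha p(1-p)\sum_i\eta_i\pi_{i+1}(Eh_k)^2-\hat\pi_k^2\Big\}\nonumber\\
&\ge(\chi-1)\,\alpha^k\,\Ex\hat\pi_k^2,\qquad\text{where }\chi=\frac{\alpha p\,\eta_{\ell-1}}{1-p+p\,\eta_{\ell-1}}.\label{eq:chi}
\end{align}
Equality holds for
\begin{align}
h_k=\big(0,\dots,0,\,-\hat\pi_k/(1-p+p\,\eta_{\ell-1})\big).\label{eq:h}
\end{align}
The inequality $\chi<1$ means $(\alpha-1)p\,\eta_{\ell-1}<1-p$. Multiply this by $(1-\alpha q)(1-\alpha pq)$ and use
\[
(1-p)(1-\alpha pq)-(\alpha-1)p(1-q)=(1-pq)(1-\alpha p).
\]
This shows that $\chi<1$ is equivalent to \eqref{eq:len}.

\emph{Necessity.} Let \eqref{eq:l2} hold. Choose a left eigenvector $\zeta^*A=s\zeta^*$ with $|s|^2=\alpha$ and a real $\omega$, scaled so that $\zeta^*\omega=1$. The packets $\operatorname{Re}(s^{-k-i-1}\zeta^*B\tilde u_k^{(i)})$ form an admissible, square-integrable law for the integrator, whose state is then $\operatorname{Re}(s^{-k}\zeta^*z_k)$. By \eqref{eq:l2}, the state and input of the integrator have second moments $o(\alpha^{-k})$. The same holds for $b_k^{(i)}$, because it equals $u_{k+i}$ on an independent event of probability $p^{i+1}$. Hence $V_k\le c\,\alpha^k\Ex\|\xi_k\|^2\to0$. Since $V_0>0$, inequality \eqref{eq:chi} requires $\chi<1$.

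\emph{Sufficiency.} The strict inequalities \eqref{eq:thr} and \eqref{eq:len} also hold for some $\alpha'>\alpha$. Apply \eqref{eq:h} to the integrator, with $\alpha'$ in place of $\alpha$ in all definitions. Then $V_k\le V_0$. Both $\bar S$ and $\bar T$ dominate a positive multiple of $\pi_\ell^2$, so $\pi_\ell(\xi_k)$ and $h_k$ have second moments $O((\alpha')^{-k})$.

Recall that $b_k^{(\ell-1)}=0$, that $\tilde u_k=E^T\hat\xi_k+h_k$, and that $b_{k+1}^{(i)}$ is either $b_k^{(i+1)}$ or $\tilde u_k^{(i+1)}$. Downward induction on $i$ gives the same bound for $b_k$ and $\tilde u_k$, and hence for $z_k$ and $u_k$.

For the original plant, multiply the scalar entry $\tilde u_k^{(i)}$ by $B^\dagger A^{k+i+1}\omega$. Since $BB^\dagger=I$, the resulting state is the integrator state times $A^k\omega$. The total expected cost is at most $c\sum_k\|A^k\|^2(\alpha')^{-k}<\infty$.
\end{proof}

\begin{thebibliography}{99}
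\bibitem{PSH20} M.~Palmisano, M.~Steinberger, M.~Horn. Finite-horizon linear quadratic control for networked control systems with non-distributed plants. arXiv:2003.00069, 2020.
\bibitem{PSH21} M.~Palmisano, M.~Steinberger, M.~Horn. Optimal finite-horizon control for networked control systems in the presence of random delays and packet losses. \emph{IEEE Control Systems Letters} 5, 2021.
\bibitem{FHDH12} J.~Fischer, A.~Hekler, M.~Dolgov, U.~D.~Hanebeck. Optimal sequence-based LQG control over TCP-like networks subject to random transmission delays and packet losses. arXiv:1211.3020, 2012.
\bibitem{FDH13} J.~Fischer, M.~Dolgov, U.~D.~Hanebeck. On stability of sequence-based LQG control. \emph{IEEE Conference on Decision and Control}, 2013.
\bibitem{BW22} F.~Bengtsson, T.~Wik. Stochastic optimal control over unreliable communication links. \emph{Automatica} 142, 110402, 2022.
\bibitem{DFH15} M.~Dolgov, J.~Fischer, U.~D.~Hanebeck. Infinite-horizon sequence-based networked control without acknowledgments. \emph{American Control Conference}, 2015.
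\bibitem{PSH23} M.~Palmisano, M.~Steinberger, M.~Horn. Stochastic model predictive control for networked systems with random delays and packet losses in all channels. arXiv:2309.01679, 2023.
\bibitem{GHM07} V.~Gupta, B.~Hassibi, R.~M.~Murray. Optimal LQG control across packet-dropping links. \emph{Systems \& Control Letters} 56, 2007.
\bibitem{ZLXF15} H.~Zhang, L.~Li, J.~Xu, M.~Fu. Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise. \emph{IEEE Transactions on Automatic Control} 60, 2015.
\bibitem{NYZZ17} Y.-H.~Ni, C.~K.-F.~Yiu, H.~Zhang, J.-F.~Zhang. Delayed optimal control of stochastic LQ problem. arXiv:1703.01927, 2017.
\bibitem{S08} L.~Schenato. Optimal estimation in networked control systems subject to random delay and packet drop. \emph{IEEE Transactions on Automatic Control} 53, 2008.
\bibitem{GM10} V.~Gupta, N.~C.~Martins. On stability in the presence of analog erasure channels between controller and actuator. \emph{IEEE Transactions on Automatic Control} 55, 175--179, 2010.
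\bibitem{IYB06} O.~C.~Imer, S.~Y\"uksel, T.~Ba\c{s}ar. Optimal control of LTI systems over unreliable communication links. \emph{Automatica} 42, 2006.
\bibitem{SSFPS07} L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, S.~Sastry. Foundations of control and estimation over lossy networks. \emph{Proceedings of the IEEE} 95, 2007.
\bibitem{AM79} B.~D.~O.~Anderson, J.~B.~Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.
\end{thebibliography}

\end{document}
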